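\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\setlist{noitemsep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\Sol}{\operatorname{Sol}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{A Short Proof of the Stability Theorem for Quadratically Constrained Nonconvex Quadratic Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Dong showed that four stability properties of a quadratic program with convex quadratic constraints in a Hilbert space are equivalent when the quadratic part of the objective is a Legendre form. We give a short, self-contained proof that uses no recession cones. It rests on the fact that an optimal value which is finite under all small perturbations of the data is automatically Lipschitz. This fact needs neither compactness nor the Legendre property.
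\end{quote}

\section{Introduction}

Let $\HH$ be a real Hilbert space. Denote by $\Omega$ the set of all tuples
$$\omega=(T,c,T_1,\dots,T_m,c_1,\dots,c_m,\alpha_1,\dots,\alpha_m),$$
where $T,T_i$ are bounded self-adjoint operators on $\HH$, each $T_i$ is positive semidefinite, $c,c_i\in\HH$ and $\alpha_i\in\mathbb R$. The norm of a tuple is the largest norm of its entries, and the entries of $\omega'$ are written $T',c'$, and so on. Each $\omega\in\Omega$ defines the program
\begin{equation}\tag{$QP_\omega$}
\begin{cases}
\min\ f(x,\omega):=\frac12\langle x,Tx\rangle+\langle c,x\rangle\\[2pt]
\text{s.t. }\ g_i(x,\omega):=\frac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,m.
\end{cases}
\end{equation}
We write $F(\omega)$ for its feasible set, $\Sol(\omega)$ for its set of global solutions, and $\varphi(\omega)\in[-\infty,+\infty]$ for its optimal value. We also put $Q(x)=\langle x,Tx\rangle$.

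In Euclidean spaces, the stability of quadratic programs is treated by Lee, Tam and Yen \cite{LTY} for linear constraints, and by Nghi and Tam \cite{NT,TN} for convex quadratic ones. Hieu \cite{Hieu} uses asymptotic cones to obtain related results, including a Lipschitz estimate for the optimal value, for polynomial objectives on a fixed subset of $\mathbb R^n$. General perturbation theory can be found in \cite{BS}.

The Hilbert space results are due to Dong \cite{Dong}. His main theorem \cite[Theorem 3.2]{Dong} says that, when $Q$ is a Legendre form, four properties are equivalent: lower semicontinuity of $\Sol$, continuity of $\Sol$, uniqueness of the solution together with local Lipschitz continuity of $\varphi$, and uniqueness together with continuity of $\varphi$. His proof, the only one we know of, passes through six lemmas and three theorems built around an auxiliary program on the recession cone of $F(\omega)$. It normalizes a sequence and analyzes its weak limit five times. It also imports a Frank--Wolfe type existence theorem, a lower semicontinuity theorem for $F$, the Aubin property of $F$, and the decomposition theorem for Legendre forms.

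The proof below needs none of these tools. Each of the four properties makes $\varphi$ finite near $\omega$, and finiteness immediately gives a Slater point and quadratic growth of the objective. Contracting points toward the Slater point then does two jobs: it confines all nearby problems to one ball, and it shows that $\varphi$ is Lipschitz. With $\varphi$ already under control, the statements on $\Sol$ follow quickly. We use only three textbook facts about $\HH$: bounded sequences have weakly convergent subsequences, orthonormal sequences converge weakly to $0$, and continuous convex functions are weakly lower semicontinuous.

Several ingredients are known. Restoring feasibility by moving toward a Slater point is Robinson's device \cite{Rob75}. In linear optimization, the link between stability and solvability of all nearby problems appears in \cite{Rob77,CLPT}. The test perturbations in Lemma \ref{le:finite} are of the kind used in \cite{Dong}. Lemma \ref{le:wlsc} is a weak form of \cite[Lemma 2.6]{Dong}, and its idea goes back to Hestenes \cite{Hes}; see also \cite[Proposition 3.79]{BS}. Our contribution is the direct passage from finiteness to the Lipschitz property, in which the one-line estimate \eqref{eq:key} replaces the recession analysis.

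Section 2 treats the solution map. Section 3 treats the optimal value and completes the proof of the main theorem, Theorem \ref{th:main}. One further lemma, not needed for that proof, recovers the other three theorems of \cite{Dong}.

\section{Semicontinuity of the Global Solution Map}

Neighborhoods of $\omega$ are taken in $\Omega$, and weak lower semicontinuity is meant sequentially.

\begin{definition}\label{de:sc}
The map $\Sol$ is \emph{upper semicontinuous} (usc) at $\omega$ if every open set containing $\Sol(\omega)$ contains $\Sol(\omega')$ for all $\omega'$ near $\omega$. It is \emph{lower semicontinuous} (lsc) at $\omega$ if $\Sol(\omega)\ne\emptyset$ and every open set meeting $\Sol(\omega)$ meets $\Sol(\omega')$ for all $\omega'$ near $\omega$. It is \emph{continuous} at $\omega$ if it is both.
\end{definition}

The requirement $\Sol(\omega)\neq\emptyset$ is used tacitly in \cite{Dong} and cannot be dropped; see Example \ref{ex:conv}.

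\begin{definition}[\cite{Hes}]
The form $Q$ is a \emph{Legendre form} if it is weakly lower semicontinuous and the relations $x_k\rightharpoonup x$, $Q(x_k)\to Q(x)$ together imply $x_k\to x$.
\end{definition}

We work with a Slater condition and a growth condition at $\omega$:
\begin{itemize}
\item[(S)] there is $z\in\HH$ with $g_i(z,\omega)<0$ for all $i$;
\item[(G)] there are $a>0$ and $b\in\mathbb R$ with $f(x,\omega)\ge a\|x\|^2-b$ for all $x\in F(\omega)$.
\end{itemize}
In \cite{Dong}, (S) is called regularity of the constraint system. We shall often use the evident bound
\begin{equation}\label{eq:data}
|h(x,\omega')-h(x,\omega'')|\le(1+\|x\|)^2\,\|\omega'-\omega''\|,\qquad h\in\{f,g_1,\dots,g_m\}.
\end{equation}

\begin{lemma}\label{le:finite}
If $\varphi$ is finite near $\omega$, then {\rm (S)} and {\rm (G)} hold.
\end{lemma}

\begin{proof}
Let $a>0$ be small. The problem stays feasible when each $\alpha_i$ is replaced by $\alpha_i+a$, which gives (S). It stays bounded below when $T$ is replaced by $T-2aI$, which is (G).
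\end{proof}

\begin{lemma}\label{le:key}
If {\rm (S)} and {\rm (G)} hold, then there are a neighborhood $U$ of $\omega$ and a closed ball $B\subset\HH$ such that
\begin{itemize}
\item[{\rm (a)}] $\varphi(\omega')=\inf\{f(x,\omega'):x\in F(\omega')\cap B\}$ and $\Sol(\omega')\subset B$ for all $\omega'\in U$;
\item[{\rm (b)}] $\varphi$ is finite and Lipschitz on $U$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $z=0$ in (S). Indeed, substituting $z+x$ for $x$ replaces $c',c_i',\alpha_i'$ by $c'+T'z$, $c_i'+T_i'z$, $g_i(z,\omega')$, which is a bi-Lipschitz bijection of $\Omega$. It adds to the objective the term $f(z,\omega')$, which is Lipschitz in $\omega'$, and it preserves (G) with other constants.

Thus $\alpha_i\le-2\sigma$ for all $i$ and some $\sigma\in(0,1]$. Choose $R>0$ with
$$aR^2-b>(\|c\|+1)R+1,$$
and put
$$B=\{x:\|x\|\le2R\},\qquad M=(1+2R)^2,\qquad U=\{\omega'\in\Omega:\|\omega'-\omega\|\le\sigma/(4M)\}.$$
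For $\omega'\in U$ we have $\|c'\|\le\|c\|+1$ and $\alpha_i'\le-\sigma$. In particular, the convex set $F(\omega')$ contains $0$.

Let $\omega',\omega''\in U$ and $t=M\|\omega'-\omega''\|/\sigma$, so that $t\le\frac12$. For $x\in F(\omega')\cap B$, convexity and \eqref{eq:data} give
$$g_i((1-t)x,\omega'')\le(1-t)g_i(x,\omega'')+t\alpha_i''\le M\|\omega'-\omega''\|-t\sigma=0.$$
Therefore
\begin{equation}\label{eq:contract}
x\in F(\omega')\cap B\quad\Longrightarrow\quad(1-t)x\in F(\omega''),\ \text{ and hence }\ \tfrac12x\in F(\omega'').
\end{equation}

(a) Since $0$ is feasible with value $0$, it suffices to show that every $x\in F(\omega')$ with $f(x,\omega')\le0$ lies in $B$. Suppose that $\|x\|>2R$, and let $s=R/\|x\|$ and $y=sx$. Then $2y\in F(\omega')\cap B$, so $y\in F(\omega)$ by \eqref{eq:contract}. By (G) and \eqref{eq:data},
\begin{equation}\label{eq:key}
aR^2-b-1\le f(y,\omega')=s^2f(x,\omega')+(1-s)\langle c',y\rangle\le(\|c\|+1)R,
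\end{equation}
contrary to the choice of $R$.

(b) Finiteness follows from (a). Let $K$ bound the norm of the gradient $T''x+c''$ for $(x,\omega'')\in B\times U$. For $x\in F(\omega')\cap B$, \eqref{eq:contract} and \eqref{eq:data} yield
\begin{align*}
\varphi(\omega'')\le f((1-t)x,\omega'')&\le f(x,\omega'')+2RKt\\
&\le f(x,\omega')+M(1+2RK/\sigma)\|\omega'-\omega''\|.
\end{align*}
Take the infimum over $x$, using (a), and then interchange $\omega'$ and $\omega''$.
\end{proof}

\begin{lemma}\label{le:wlsc}
If $Q$ is a Legendre form, then $\langle x,T'x\rangle$ is weakly lower semicontinuous for every self-adjoint $T'$ near $T$.
\end{lemma}

\begin{proof}
There are $\delta>0$ and a finite-dimensional subspace $E$ with $Q(x)\ge\delta\|x\|^2$ on $E^\perp$. Otherwise we could choose, one after another, orthonormal vectors $e_k$ with $Q(e_k)<1/k$. As $e_k\rightharpoonup0$, the Legendre property would give first $Q(e_k)\to0$ and then $e_k\to0$, which is absurd.

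Let $P$ be the orthogonal projection onto $E$ and let $\|T'-T\|\le\delta$. In the identity
$$\langle x,T'x\rangle=\langle x-Px,T'(x-Px)\rangle+\langle2x-Px,T'Px\rangle,$$
the first term is a nonnegative continuous quadratic form, hence convex. The second is weakly sequentially continuous because $P$ has finite rank.
\end{proof}

We can now establish upper semicontinuity.

\begin{theorem}\label{th:usc}
Let $Q$ be a Legendre form and let {\rm (S)} and {\rm (G)} hold. Then $\Sol(\omega')\neq\emptyset$ for all $\omega'$ near $\omega$, and $\Sol$ is usc at $\omega$.
\end{theorem}

\begin{proof}
For $\omega'$ near $\omega$, the function $f(\cdot,\omega')$ is weakly lower semicontinuous by Lemma \ref{le:wlsc}. It therefore attains its minimum on the nonempty, weakly sequentially compact set $F(\omega')\cap B$. By Lemma \ref{le:key}(a), the minimizer belongs to $\Sol(\omega')$.

If $\Sol$ is not usc at $\omega$, there are an open set $V\supset\Sol(\omega)$, parameters $\omega_k\to\omega$ in $U$, and points $x_k\in\Sol(\omega_k)\setminus V$. Since $x_k\in B$, we may assume $x_k\rightharpoonup\bar x$. By \eqref{eq:data} and Lemma \ref{le:key}(b),
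$$\limsup_k g_i(x_k,\omega)\le0,\qquad\lim_kf(x_k,\omega)=\lim_k\varphi(\omega_k)=\varphi(\omega).$$
Weak lower semicontinuity gives $\bar x\in\Sol(\omega)\subset V$. Hence $f(x_k,\omega)\to f(\bar x,\omega)$, and so $Q(x_k)\to Q(\bar x)$. The Legendre property gives $x_k\to\bar x$, which contradicts $x_k\notin V$.
\end{proof}

Lower semicontinuity is characterized as follows.

\begin{theorem}\label{th:lsc}
Let $Q$ be a Legendre form. Then $\Sol$ is lsc at $\omega$ if and only if {\rm (S)} and {\rm (G)} hold and $\Sol(\omega)$ is a singleton.
\end{theorem}

\begin{proof}
\emph{Necessity.} Applying Definition \ref{de:sc} to the open set $\HH$ shows that all nearby problems have solutions. So Lemma \ref{le:finite} gives (S) and (G). Let $y\in\Sol(\omega)$ and $\varepsilon>0$. Replacing $(T,c)$ by $(T+\varepsilon I,c-\varepsilon y)$ adds $\frac\varepsilon2\|x-y\|^2$ and a constant to the objective, so $y$ becomes the only solution. By lower semicontinuity, the open set $\HH\setminus\{y\}$ cannot meet $\Sol(\omega)$.

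\emph{Sufficiency.} An open set $V$ that meets the singleton $\Sol(\omega)$ contains it. By Theorem \ref{th:usc}, $\emptyset\ne\Sol(\omega')\subset V$ for all $\omega'$ near $\omega$.
\end{proof}

In place of (G), Dong assumes that $0$ is the only minimizer of $Q$ on the recession cone
$$0^+F(\omega)=\{v: z+tv\in F(\omega)\text{ for all }z\in F(\omega),\ t\ge0\}.$$
In other words, he assumes
\begin{itemize}
\item[(R)] $Q(v)>0$ for every nonzero $v\in0^+F(\omega)$.
\end{itemize}
The next lemma shows that Theorems \ref{th:usc} and \ref{th:lsc} contain \cite[Theorems 2.1 and 2.2]{Dong}. Its proof is the normalization argument of \cite{Dong}, used once and with fixed data. The main theorem does not depend on it.

\begin{lemma}\label{le:rec}
If $Q$ is a Legendre form and $F(\omega)\neq\emptyset$, then {\rm (G)} and {\rm (R)} are equivalent.
\end{lemma}

\begin{proof}
Apply (G) along a feasible ray $z+tv$, divide by $t^2$ and let $t\to\infty$. This gives $Q(v)\ge2a\|v\|^2$, and (R) follows.

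If (G) fails, there are $x_k\in F(\omega)$ with $f(x_k,\omega)<\|x_k\|^2/k-k$. Then $\|x_k\|\to\infty$, and the unit vectors $v_k=x_k/\|x_k\|$ satisfy $\limsup_k Q(v_k)\le0$. We may assume $v_k\rightharpoonup v$, so that $Q(v)\le0$. Here $v\ne0$, since otherwise $Q(v_k)\to0$ and hence $v_k\to0$. For $z\in F(\omega)$ and $t\ge0$, the points $z+t(x_k-z)/\|x_k\|$ eventually lie in $F(\omega)$ and converge weakly to $z+tv$. Thus $v\in0^+F(\omega)$, and (R) fails.
\end{proof}

\section{Lipschitz Continuity of the Optimal Value Function}

Lemmas \ref{le:finite} and \ref{le:key} characterize the continuity of $\varphi$ with no assumption on $Q$.

\begin{theorem}\label{th:value}
For every $\omega\in\Omega$ the following are equivalent:
\begin{itemize}
\item[{\rm (i)}] $\varphi(\omega)$ is finite and $\varphi$ is continuous at $\omega$;
\item[{\rm (ii)}] $\varphi$ is finite near $\omega$;
\item[{\rm (iii)}] {\rm (S)} and {\rm (G)} hold;
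\item[{\rm (iv)}] $\varphi$ is finite and Lipschitz near $\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
The two lemmas give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i)$\Rightarrow$(ii) is trivial.
\end{proof}

For a Legendre form, Lemma \ref{le:rec} lets us replace (G) by (R) in (iii), which gives \cite[Theorem 3.1]{Dong}. We come to the main theorem.

\begin{theorem}[{Dong \cite[Theorem 3.2]{Dong}}]\label{th:main}
If $Q$ is a Legendre form, then the following are equivalent:
\begin{itemize}
\item[$(\beta_1)$] $\Sol$ is lsc at $\omega$;
\item[$(\beta_2)$] $\Sol$ is continuous at $\omega$;
\item[$(\beta_3)$] $(QP_\omega)$ has exactly one solution and $\varphi$ is Lipschitz near $\omega$;
\item[$(\beta_4)$] $(QP_\omega)$ has exactly one solution and $\varphi$ is continuous at $\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems \ref{th:lsc} and \ref{th:value}, each of $(\beta_1)$, $(\beta_3)$, $(\beta_4)$ says that (S) and (G) hold and $\Sol(\omega)$ is a singleton. In that case $\Sol$ is also usc at $\omega$ by Theorem \ref{th:usc}, so $(\beta_1)$ is equivalent to $(\beta_2)$.
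\end{proof}

The rest of this section concerns only our two conventions: that lower semicontinuity includes solvability, and that perturbed constraints stay convex.

\begin{example}\label{ex:conv}
Let $\HH=\mathbb R$. Under the constraint $x^2+1\le0$, all nearby problems are infeasible. Without the requirement $\Sol(\omega)\ne\emptyset$, $(\beta_1)$ would hold vacuously while $(\beta_4)$ fails.

Next, minimize $-x^2$ subject to $x-1\le0$ and $-x\le0$. Conditions (S), (G), (R) hold, and $\Sol(\omega)=\{1\}$. If the first constraint is changed to $-\varepsilon x^2+x-1\le0$ with $\varepsilon>0$, the value drops to $-\infty$. So Theorems 2.2 and 3.1, both here and in \cite{Dong}, require the perturbed constraints to be convex.
\end{example}

\begin{remark}
In \cite{Dong} the $T_i$ are assumed positive semidefinite, but the parameter space is written as a full product of normed spaces. Theorem \ref{th:main} remains true if $\omega\in\Omega$ is perturbed in that larger space. To see this, replace all operators by their self-adjoint parts. Each $(\beta_j)$ still makes $\varphi$ finite near $\omega$, and it suffices to derive from this the conclusions of Lemma \ref{le:key} and Theorem \ref{th:usc}.

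As before, (S) holds and we may assume $\alpha_i\le-2\sigma<0$. For a small $a>0$, subtract $2aI$ from $T$ and from each $T_i$, and subtract $a$ from each $\alpha_i$. The resulting value is finite, so for some $b$ we have $f(x,\omega)\ge a\|x\|^2-b$ whenever $g_i(x,\omega)\le a(1+\|x\|^2)$ for all $i$. By \eqref{eq:data}, $f(x,\omega')\ge\frac a2\|x\|^2-b-\frac a2$ on $F(\omega')$ when $\|\omega'-\omega\|\le a/4$. This gives Lemma \ref{le:key}(a) with a ball $B$ centered at $0$.

Let $\gamma=\max\{0,g_1(x,\omega'),\dots,g_m(x,\omega')\}$. Since $T_i$ is positive semidefinite, for $\omega'$ near $\omega$ and all $x\in B$, $t\in[0,1]$ we have
$$g_i((1-t)x,\omega')=(1-t)g_i(x,\omega')+t\alpha_i'-\tfrac12t(1-t)\langle x,T_i'x\rangle\le(1-t)\gamma-t\sigma.$$
For $t=\gamma/(\gamma+\sigma)$ the point $(1-t)x$ is thus feasible. Its value is at most $p(x,\omega'):=f(x,\omega')+\rho\gamma$, with $\rho>0$ independent of $x$ and $\omega'$. As $p=f$ at feasible points, $\varphi(\omega')=\inf_Bp(\cdot,\omega')$, and this is Lipschitz in $\omega'$ by \eqref{eq:data}.

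Finally, $p$ is the maximum of $f$ and the functions $f+\rho g_i$. For $\omega'$ near $\omega$ these are weakly lower semicontinuous by Lemma \ref{le:wlsc}, because $T'+\rho T_i'=[T'+\rho(T_i'-T_i)]+\rho T_i$. So $p(\cdot,\omega')$ has a minimizer $x$ on $B$, and the corresponding point $(1-t)x$ lies in $\Sol(\omega')$. The proof of upper semicontinuity uses convexity only at $\omega$ and is unchanged.
\end{remark}

\section{Conclusions}

The stability theorem of \cite{Dong} follows from one elementary fact: near a problem whose value stays finite under small perturbations, the minimization can be confined to a fixed ball and the value is Lipschitz. Neither the Legendre property nor uniqueness of the solution is needed for this. In the main theorem, the Legendre property serves only to produce solutions of nearby problems and to make them converge in norm.

\begin{thebibliography}{99}

\bibitem{BS} J. F. Bonnans, A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

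\bibitem{CLPT} M. J. C\'anovas, M. A. L\'opez, J. Parra, F. J. Toledo, Lipschitz continuity of the optimal value via bounds on the optimal set in linear semi-infinite optimization, \emph{Math. Oper. Res.} 31 (2006), 478--489.

\bibitem{Dong} V. V. Dong, Some stability properties of parametric quadratically constrained nonconvex quadratic programs in Hilbert spaces, arXiv:1706.02953 (2017).

\bibitem{Hes} M. R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, \emph{Pacific J. Math.} 1 (1951), 525--581.

\bibitem{Hieu} V. T. Hieu, A regularity condition in polynomial optimization, arXiv:1808.06100 (2018); also titled \emph{On the solution existence and stability of polynomial optimization problems}.

\bibitem{LTY} G. M. Lee, N. N. Tam, N. D. Yen, \emph{Quadratic Programming and Affine Variational Inequalities: A Qualitative Study}, Springer, New York, 2005.

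\bibitem{NT} T. V. Nghi, N. N. Tam, Continuity and directional differentiability of the value function in parametric quadratically constrained nonconvex quadratic programs, \emph{Acta Math. Vietnam.} 42 (2017), 311--336.

\bibitem{Rob75} S. M. Robinson, An application of error bounds for convex programming in a linear space, \emph{SIAM J. Control} 13 (1975), 271--273.

\bibitem{Rob77} S. M. Robinson, A characterization of stability in linear programming, \emph{Oper. Res.} 25 (1977), 435--447.

\bibitem{TN} N. N. Tam, T. V. Nghi, On the solution existence and stability of quadratically constrained nonconvex quadratic programs, \emph{Optim. Lett.} 12 (2018), 1045--1063.

\end{thebibliography}
\end{document}
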